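\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\Wi}{\mathrm{Wishart}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\sx}{\mathsf x}
\newcommand{\ind}{\stackrel{\text{ind}}{\sim}}
\newcommand{\iid}{\stackrel{\text{iid}}{\sim}}

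\title{Necessary and sufficient conditions for geometric ergodicity of the block Gibbs sampler for linear mixed models with scale mixtures of normal random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the three-block Gibbs sampler for a Bayesian linear mixed model with normal scale mixture random effects is geometrically ergodic. Nothing is assumed about the mixing distribution, the design matrices, the data or the parameters of the proper conditionally conjugate priors. The chain is geometrically ergodic if and only if the marginal density of a random effect has a pole of order less than one at the origin and, when the random-effects design $Z$ is rank deficient, a tail of order larger than $\max_S\{1-\rank(Z_S)/|S|\}$. Here $Z_S$ ranges over the non-empty sets of columns of $Z$, and the orders are Matuszewska indices. The criterion removes the restrictions on the priors found in earlier work and covers the horseshoe and all variance-gamma laws. It also shows that geometric ergodicity can fail for random effects with a bounded density and moments of all orders. A similar characterization holds with several variance components, Wishart priors, shared weights and heavy-tailed errors.
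\end{abstract}

\section{Introduction}\label{sec:intro}

A common way of protecting a linear mixed model against outlying subjects is to give each random effect a latent precision weight, drawn from a mixing distribution $H$, and to take the effect to be normal given its weight \citep{Pinheiro2001,Rosa2003}. Under conditionally conjugate priors, the posterior can be simulated by updating in turn the precision parameters, the weights, and the fixed and random effects. The usual Monte Carlo standard errors and stopping rules are justified when the resulting Markov chain is geometrically ergodic and suitable moments exist \citep{Jones2004,Vats2019}. It is therefore useful to know for which models the chain has this property.

Most of the available answers are sufficient conditions obtained from drift functions. This is so for normal random effects \citep{RH2012,RH2015,AH2017} and for regression with shrinkage priors \citep{PalKhare2014,BKP2022,Hamura2025}. \citet{Awad2026} analyse generalized inverse Gaussian (GIG) mixing with the variance parameters held fixed. \citet{Qin2026} bounds the spectral gap of the chain on the scale variable of a single scale mixture by an isoperimetric constant of the mixing distribution. For a different sampler, \citet{PR2008} classify the convergence behaviour in a hierarchical model by the tails of its two levels.

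The closest work is that of \citet{DH2026a}. They prove that the three-block sampler is geometrically ergodic under lower bounds on the shapes of the gamma priors, a moment of $H$ of order larger than $1/2$, and a growth condition on negative moments of the full conditionals of the weights. Two sequels give conditions of the same type for several variance components, shared weights and tail parameters on finite grids \citep{DH2026b}, and for heavy-tailed errors \citep{DH2026c}. The first paper asks for a sharper characterization. In particular it asks whether the condition on the prior of the random-effects precision can be weakened, what happens without the moment condition, and whether geometric ergodicity can fail for a rank-deficient design.

We answer these questions as follows.
\begin{enumerate}[leftmargin=*]
\item For the model of \citet{DH2026a} we give a condition that is necessary and sufficient for geometric ergodicity, for every mixing distribution (Theorem~\ref{thm:basic}). The priors and the data play no role, and the design enters through one number computed from the ranks of its sets of columns.
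\item We extend the characterization to a model that contains those of the two sequels with known tail parameters (Theorem~\ref{thm:general}). It also allows unstructured precision matrices and weights shared between the errors and the random effects of a subject, which those papers do not cover. The conditions remain sufficient when tail parameters have a prior on a finite set (Proposition~\ref{prop:grid}).
\item We verify the conditions for the standard families, including the horseshoe and variance-gamma laws of any shape (Corollary~\ref{cor:families}). We also construct mixing distributions for which they fail, and show that the threshold set by the design is attained (Proposition~\ref{prop:examples}).
\end{enumerate}

The proofs adapt several classical ideas. Sufficiency rests on a Poincar\'e inequality, obtained by moving posterior mass along short sequences of Gibbs updates in the spirit of canonical paths \citep{DS1991}. The passage from this inequality to a deterministic scan is the solidarity principle of \citet{CLM2025}. Necessity rests on a conductance bound \citep{LS1988} and a power counting argument of the kind introduced by \citet{Weinberg1960}. The conditions that emerge are analogues of the criterion of \citet{Muck1972} for Hardy's inequality.

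Section~\ref{sec:model} sets up the models and the sampler. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:practice} draws consequences for output analysis, and Section~\ref{sec:disc} lists what remains open.

\section{Model and block Gibbs sampler}\label{sec:model}

\subsection{The model}
Let $X$ and $Z$ be known matrices of sizes $N\times p$ and $N\times q$, and let $H$ be a probability distribution on $(0,\infty)$. The model of \citet{DH2026a} is
\begin{equation}\label{eq:basic}
\begin{gathered}
Y\mid\beta,u,\lambda_e\sim\N_N(X\beta+Zu,\lambda_e^{-1}I),\qquad
u_i\mid\lambda_u,\eta\ind\N(0,(\lambda_u\eta_i)^{-1}),\qquad\eta_i\iid H,\\
\beta\sim\N_p(\mu_\beta,\Sigma_\beta),\qquad\lambda_e\sim\Ga(a_e,b_e),\qquad\lambda_u\sim\Ga(a_u,b_u).
\end{gathered}
\end{equation}
The priors are independent, $\Sigma_\beta$ is positive definite, and the shapes and rates are positive.

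We carry out the proofs in a larger model that treats errors and random effects alike. Put $e=Y-X\beta-Zu$. Partition the $q+N$ coordinates of $(u,e)$ into vectors $\xi_1,\dots,\xi_n$ of dimensions $d_1,\dots,d_n$, which we call \emph{effects}. Let $Z_i$ consist of the columns of $(Z\ I_N)$ that correspond to $\xi_i$. The model is
\begin{equation}\label{eq:general}
\begin{gathered}
Y=X\beta+\sum_{i=1}^nZ_i\xi_i,\qquad\xi_i\mid\beta,\lambda,\eta\ind\N_{d_i}(0,(\eta_i\Omega_i)^{-1}),\qquad\eta_i\ind H_i,\\
\beta\sim\N_p(\mu_\beta,\Sigma_\beta),\qquad\lambda=(\Lambda_1,\dots,\Lambda_G),\qquad\Lambda_k\ind\Wi(a_k,B_k),
\end{gathered}
\end{equation}
with $\beta$, $\lambda$ and $\eta$ independent a priori. The matrix $\Lambda_k$ has size $D_k\times D_k$ and prior density proportional to $(\det\Lambda)^{a_k-(D_k+1)/2}\exp\{-\tr(B_k\Lambda)\}$, where $a_k>(D_k-1)/2$ and $B_k$ is positive definite. For $D_k=1$ this is a gamma prior. Each $\Omega_i$ is block diagonal, and its diagonal blocks are prescribed members of the list $\Lambda_1,\dots,\Lambda_G$, with repetitions allowed. A sub-vector of $\xi_i$ that corresponds to a diagonal block $\Lambda_k$ is a \emph{piece of type $k$}, and $n_k$ is the total number of such pieces.

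Let $\cE$ be the set of indices $i$ for which $\xi_i$ contains at least one coordinate of $e$. Our only standing assumption is that
\begin{equation}\label{eq:standing}
H_i\text{ has a finite moment of some order larger than }d_i/2,\quad\text{for every }i\in\cE.
\end{equation}
The posterior is then proper, as noted after Lemma~\ref{lem:integral}. Model \eqref{eq:basic} is the case in which all $d_i=1$, $G=2$, and the errors have weights equal to one, so \eqref{eq:standing} holds there automatically. The multivariate Student-$t$ model of \citet{Pinheiro2001} is obtained by collecting the random effects and the errors of subject $i$ in $\xi_i$.

\subsection{Full conditionals and the sampler}
Given the data $y$, each $\xi_i$ is an affine function of $\theta=(\beta,u)$. Put
\[
v_i=(\xi_i^T\Omega_i\xi_i)^{1/2},\qquad
\kappa_i(\eta,t)=\Big(\frac{\eta}{2\pi}\Big)^{d_i/2}e^{-\eta t^2/2},\qquad
f_i(t)=\int\kappa_i(\eta,t)\,H_i(d\eta).
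\]
The function $f_i$ is positive, continuous and non-increasing on $(0,\infty)$, and $z\mapsto f_i(|z|)$ is a probability density on $\R^{d_i}$. For $i\in\cE$ it is bounded. In model \eqref{eq:basic} the random effects share one such function, the density $f$ of $\lambda_u^{1/2}u_i$.

We write $\pi$ for the posterior and for its densities with respect to $\varphi=d\lambda\otimes\prod_iH_i(d\eta_i)\otimes d\theta$, and $\pi_0$ for prior densities. Then
\begin{align}
\pi(\lambda,\eta,\theta)&\propto\pi_0(\lambda)\pi_0(\beta)\prod_i(\det\Omega_i)^{1/2}\kappa_i(\eta_i,v_i),\label{eq:joint}\\
\pi(\lambda,\theta)&\propto\pi_0(\lambda)\pi_0(\beta)\prod_i(\det\Omega_i)^{1/2}f_i(v_i),\label{eq:margtheta}\\
\pi(\lambda,\eta)&\propto\pi_0(\lambda)\,\N_N(y;X\mu_\beta,\Sigma_y),\qquad
\Sigma_y=X\Sigma_\beta X^T+\sum_i\eta_i^{-1}Z_i\Omega_i^{-1}Z_i^T.\label{eq:margeta}
\end{align}
One iteration of the sampler consists of the following draws, in this order.
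\begin{enumerate}[leftmargin=*]
\item Draw the $\Lambda_k$ independently from $\Wi(a_k+n_k/2,\ B_k+\frac12\sum\eta_izz^T)$. The sum runs over the pieces $z$ of type $k$, and $\eta_i$ is the weight of the effect that contains $z$.
\item Draw the $\eta_i$ independently from $H_{i,v_i}$, where $H_{i,t}(d\eta)=\kappa_i(\eta,t)H_i(d\eta)/f_i(t)$.
\item Draw $\theta$ from its normal full conditional.
\end{enumerate}
The laws $H_{i,t}$ have monotone likelihood ratios, so they decrease stochastically as $t$ increases.

We call the resulting chain $\Phi$ and its kernel $P$. Its state space $\mathsf X$ consists of the triples $(\lambda,\eta,\theta)$ in which each $\eta_i$ lies in the support of $H_i$ and $\xi_i\ne0$ for every $i$ such that $H_i$ has no finite moment of order larger than $d_i/2$. The last restriction removes a null set on which the second draw may be undefined. It is void under the hypotheses of \citet{DH2026a}.

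\section{Main results}\label{sec:results}

\subsection{Indices of the mixing distribution and of the design}
For a positive non-increasing function $F$ on $(0,\infty)$, define its \emph{pole order} and \emph{tail order} by
\[
\gamma(F)=\inf\Big\{g\ge0:\sup_{0<x\le1\le K}\frac{F(x/K)}{K^gF(x)}<\infty\Big\},\qquad
\alpha(F)=\sup\Big\{a\ge0:\sup_{x,K\ge1}\frac{K^aF(Kx)}{F(x)}<\infty\Big\}.
\]
Both lie in $[0,\infty]$. Up to sign they are Matuszewska indices \citep[Section~2.1]{BGT1987}. If $F(t)$ behaves like $t^{-g}$ near zero and like $t^{-a}$ near infinity, then $\gamma(F)=g$ and $\alpha(F)=a$. The definition gives $\alpha(F_1F_2)\ge\alpha(F_1)+\alpha(F_2)$ and $\alpha(F^m)=m\alpha(F)$.

For $S\subseteq\{1,\dots,n\}$ let $Z_S=(Z_i:i\in S)$, and put
\[
\nu(S)=\sum_{i\in S}d_i-\rank(Z_S),\qquad F_S=\prod_{i\in S}f_i .
\]
Thus $\nu(S)$ is the dimension of
\[
\cN_S=\Big\{(z_1,\dots,z_n):\ z_i=0\text{ for }i\notin S,\ \sum_iZ_iz_i=0\Big\}.
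\]
We write $\cN$ for $\cN_{\{1,\dots,n\}}$. In model \eqref{eq:basic}, number the random effects first and let
\[
\delta(Z)=\max_{\emptyset\ne S\subseteq\{1,\dots,q\}}\Big\{1-\frac{\rank(Z_S)}{|S|}\Big\}.
\]
This number is $0$ exactly when $Z$ has full column rank, and $1$ exactly when $Z$ has a zero column. If the null space of $Z$ is spanned by one vector with $s$ non-zero entries, then $\delta(Z)=1/s$. For example, two crossed factors with $q_1$ and $q_2$ levels and no further dependencies give $\delta(Z)=1/(q_1+q_2)$.

\subsection{Geometric ergodicity}
The chain is Harris ergodic (Section~\ref{sec:reduction}). It is \emph{geometrically ergodic} if there are $\rho<1$ and a finite function $C$ such that $\norm{P^m(\sx,\cdot)-\pi}_{\mathrm{TV}}\le C(\sx)\rho^m$ for all $\sx\in\mathsf X$ and all $m$.

\begin{theorem}\label{thm:basic}
In model \eqref{eq:basic}, for any $H$, $X$, $Z$, $y$ and hyperparameters, the chain $\Phi$ is geometrically ergodic if and only if both of the following hold:
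\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\gamma(f)<1$;
\item $Z$ has full column rank, or $\alpha(f)>\delta(Z)$.
\end{enumerate}
\end{theorem}

Condition (b) has a simple interpretation. When the effects in a set $S$ all have a large size $t$, the data confine them to a neighbourhood of a subspace of dimension $\nu(S)$. The posterior mass of such configurations per unit of $\log t$ is then of order $t^{\nu(S)}f(t)^{|S|}$, and (b) asks that it decay at a power rate, uniformly over scales. Condition (a) asks the same of $tf(t)$ as $t\downarrow0$. Theorem~\ref{thm:basic} is a special case of the next result.

\begin{theorem}\label{thm:general}
In model \eqref{eq:general}, the chain $\Phi$ is geometrically ergodic if and only if
\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=*]
\item\label{A} $\gamma(f_i)<d_i$ for every $i$;
\item\label{B} $\alpha(F_S)>\nu(S)$ for every $S\subseteq\{1,\dots,n\}$ with $\nu(S)>0$.
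\end{enumerate}
If these conditions hold, $P$ has norm less than one on the mean-zero functions in $L^2(\pi)$. If they do not, then for $\pi$-almost every $\sx$ the distance $\norm{P^m(\sx,\cdot)-\pi}_{\mathrm{TV}}$ does not decay at any geometric rate.
\end{theorem}

Now let the mixing distributions $H_i=H_i^\tau$ depend on a parameter $\tau$ that has an independent prior with finite support, and let the second draw update $(\tau,\eta)$ jointly. In the state space, $\eta_i$ lies in the support of $H_i^\tau$, and $\xi_i=0$ is allowed if all the $H_i^\tau$ have a finite moment of order larger than $d_i/2$.

\begin{proposition}\label{prop:grid}
If \eqref{eq:standing}, \ref{A} and \ref{B} hold for each value of $\tau$, then this chain is geometrically ergodic.
\end{proposition}

\begin{remark}
Theorems 1 and 2 of \citet{DH2026a} assume $a_e>(r-N+2)/2$, where $r=\rank(Z)$, and $a_u>1-r/2$ if $r<q$, together with conditions on $H$. Theorem~\ref{thm:basic} shows that both restrictions on the priors can be dropped. Since (a) and (b) are necessary, they follow from the hypotheses of those theorems. In the same way, the hypotheses of the geometric ergodicity theorems for mixed models in \citet{DH2026b,DH2026c}, applied to each grid point, imply those of Proposition~\ref{prop:grid}.
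\end{remark}

\subsection{Checking the conditions}
The indices are easy to compute when the mixing distribution is regular at its endpoints.

\begin{proposition}\label{prop:indices}
Fix an effect, and write $H$, $f$, $d$ for $H_i$, $f_i$, $d_i$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $H$ has a finite moment of order $d/2$, then $\gamma(f)=0$.
\item If $H$ has a density near infinity that is regularly varying with index $-1-b$, where $b\ge0$, then $\gamma(f)=\max(d-2b,0)$.
\item If $H$ has a density near zero that is regularly varying with index $a-1$, where $a\ge0$, then $\alpha(f)=d+2a$.
\item If $H$ gives no mass to a neighbourhood of zero, or has a GIG density proportional to $\eta^{\varrho-1}\exp\{-(\chi/\eta+\psi\eta)/2\}$ with $\chi>0$ and $\psi\ge0$, then $\alpha(f)=\infty$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:families}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
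\item In model \eqref{eq:general}, suppose that $\gamma(f_i)<d_i<\alpha(f_i)$ for every effect that contains a coordinate of $u$. Then $\Phi$ is geometrically ergodic for all designs, data and hyperparameters, and for all laws of the remaining effects that satisfy \eqref{eq:standing}.
\item The inequalities in \textup{(i)} hold for the normal, contaminated normal, Student-$t$, slash and normal-GIG \textup{(}$\chi,\psi>0$\textup{)} laws, and for the variance-gamma law with any shape. They also hold for the mixing densities proportional to $\eta^{a-1}(1+\eta)^{-a-b}$ with $a,b>0$, which include the horseshoe.
\item In model \eqref{eq:basic}, let $H$ satisfy the hypotheses of both \textup{(b)} and \textup{(c)} of Proposition~\ref{prop:indices}. Then $\Phi$ is geometrically ergodic if and only if $b>0$ and either $a>0$ or $Z$ has no zero column.
\end{enumerate}
\end{corollary}

For regularly varying mixing densities, then, the design matters only through its zero columns. For general $H$ the value of $\delta(Z)$ matters.

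\begin{proposition}\label{prop:examples}
Consider model \eqref{eq:basic}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Let $H$ give mass proportional to $2^{-k^3}$ to the point $4^{-k^2}$, for $k\ge1$. Then $f$ is bounded and has moments of all orders, but $\Phi$ is geometrically ergodic only when $Z$ has full column rank.
\item For each $\alpha_0\in(0,1]$ there is an absolutely continuous $H$ on $(0,1)$ such that $\Phi$ is geometrically ergodic exactly for the designs with $\delta(Z)<\alpha_0$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_2$ for the spectral norm, $\norm{\cdot}$ for the norm of $L^2(\pi)$, and $\preceq$ for the usual order on symmetric matrices. The letters $c$ and $C$ denote positive finite constants that may change between occurrences. Blocks $1,2,3$ are $\lambda,\eta,\theta$, and $P_j$ is conditional expectation given the blocks other than $j$. Each $P_j$ is an orthogonal projection of $L^2(\pi)$, and $P=P_1P_2P_3$. Put
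\[
\cD(g)=\sum_{j=1}^3\norm{g-P_jg}.
\]

\subsection{Reduction to a Poincar\'e inequality}\label{sec:reduction}
For every $\sx\in\mathsf X$, the law $P(\sx,\cdot)$ has a positive density with respect to $\pi$. Hence $\Phi$ is $\pi$-irreducible and aperiodic, and it is Harris recurrent by Corollary~1 of \citet{Tierney1994}. We shall prove that \ref{A} and \ref{B} imply
\begin{equation}\label{eq:PI}
\norm{g-\pi(g)}\le C\,\cD(g)\qquad\text{for all }g\in L^2(\pi).
\end{equation}
The first lemma is an instance of the solidarity principle \citep{CLM2025}; we include its short proof.

\begin{lemma}\label{lem:gap}
If \eqref{eq:PI} holds, there is $\rho\in(0,1)$ such that $\norm{Pg}\le\rho\norm g$ whenever $\pi(g)=0$.
\end{lemma}

\begin{proof}
Let $g_3=P_3g$, $g_2=P_2g_3$ and $g_1=P_1g_2=Pg$. By Pythagoras' theorem,
\[
\norm g^2-\norm{Pg}^2=\norm{g-g_3}^2+\norm{g_3-g_2}^2+\norm{g_2-g_1}^2 .
\]
Since $g_j$ lies in the range of $P_j$, we have $\norm{g-P_jg}^2\le\norm{g-g_j}^2\le3(\norm g^2-\norm{Pg}^2)$. So \eqref{eq:PI} gives $\norm g^2\le27C^2(\norm g^2-\norm{Pg}^2)$.
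\end{proof}

\begin{lemma}\label{lem:start}
If the conclusion of Lemma~\ref{lem:gap} holds, then $\Phi$ is geometrically ergodic.
\end{lemma}

\begin{proof}
Fix $\sx=(\lambda',\eta',\theta')$ and let $(\lambda,\eta,\theta)$ be the next state. In this proof $\xi_i$ and $v_i$ are evaluated at $(\lambda,\theta')$. The density of $P(\sx,\cdot)$ with respect to $\pi$ is
\[
h=\frac{\pi(\lambda\mid\eta',\theta')\,\pi(\eta\mid\lambda,\theta')}{\pi(\lambda,\eta)}
=\frac{\pi(\lambda\mid\eta',\theta')}{\pi(\lambda,\theta')}\;\pi(\theta'\mid\lambda,\eta).
\]
Because $\eta_i'$ is in the support of $H_i$, the interval $(0,2\eta_i']$ has positive mass, and so $f_i(t)\ge c(\sx)\exp(-\eta_i't^2)$. We use this with \eqref{eq:joint} and \eqref{eq:margtheta} in the first factor, and bound the normal density in the second factor by its maximum. This gives
\begin{equation}\label{eq:hbound}
h\le C(\sx)\exp\Big(\sum_i\eta_i'v_i^2\Big)\Big(1+\sum_i\eta_i\norm{\Omega_i}_2\Big)^{(p+q)/2}.
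\end{equation}

Call a non-negative function of the next state \emph{tame} if it has a finite moment of some positive order that does not depend on $\sx$. By H\"older's inequality, sums, products and positive powers of tame variables are tame. The Wishart law has all moments, so $\norm{\Omega_i}_2$ is tame.

If $\Lambda\sim\Wi(a,B)$ and $z\ne0$, then $z^T\Lambda z\sim\Ga(a,1/z^TB^{-1}z)$. Let $z\neq0$ be a piece of type $k$ of $\xi_i$. The rate matrix in the first draw exceeds $\frac12\eta_i'zz^T$ by a positive definite matrix. Hence $z^T\Lambda_kz$ is gamma with shape $a_k+n_k/2$ and rate larger than $\eta_i'/2$. Since $v_i^2$ is a sum of such terms, $\exp(\eta_i'v_i^2)$ is tame, and so is $1/v_i$ when $\xi_i\ne0$.

If $H_i$ has a moment of order $d_i/2+\epsilon$, stochastic monotonicity gives $\E(\eta_i^\epsilon\mid\lambda)\le\int\eta^\epsilon H_{i,0}(d\eta)<\infty$. Otherwise $\xi_i\ne0$. With $t=\min(1,v_i)$, monotonicity then gives
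\[
\E(\eta_i\mid\lambda)\le\int\eta\,H_{i,t}(d\eta)\le\frac{\sup_\eta\eta\kappa_i(\eta,t)}{f_i(1)}=Ct^{-d_i-2}.
\]
In both cases $\eta_i$ is tame, in the second by Jensen's inequality.

By \eqref{eq:hbound}, $h$ is tame. Thus there is $\epsilon\in(0,1]$ such that $\pi(h^{1+\epsilon})<\infty$ for every $\sx$. For any event $A$ and any $M>0$, splitting according to whether $h\le M$ gives
\[
|P^{m+1}(\sx,A)-\pi(A)|=\big|\pi\big(h\,(P^m\one_A-\pi(A))\big)\big|\le M\rho^m+M^{-\epsilon}\pi(h^{1+\epsilon}).
\]
Taking $M=\rho^{-m/2}$ proves geometric ergodicity with rate $\rho^{\epsilon/2}$.
\end{proof}

\subsection{Light sets}
We say that a set $R$ is \emph{$\epsilon$-light} if there is $C<\infty$ such that
\[
\norm{g\one_R}\le\epsilon\norm g+C\,\cD(g)\qquad\text{for all }g\in L^2(\pi).
\]
Subsets of an $\epsilon$-light set are $\epsilon$-light. The union of an $\epsilon$-light set and an $\epsilon'$-light set is $(\epsilon+\epsilon')$-light. The next lemma says that a set is light if it is conditionally unlikely, or if Gibbs updates can move it to a region of much larger mass.

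\begin{lemma}\label{lem:light}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $P_j\one_R\le\epsilon^2$ for some $j$, then $R$ is $\epsilon$-light.
\item Let $j\ne l$, let $\varphi_l$ be the reference measure of block $l$, and let $\bar\pi$ be the marginal density of the other two blocks. Let $T$ be a bimeasurable bijection of these two blocks that changes only block $j$ and multiplies their reference measure by a constant $J>0$. Extend $T$ by the identity on block $l$. Suppose that $\one_R$ does not depend on block $l$ and that, for some $c>0$, almost everywhere on $R$,
\begin{equation}\label{eq:transport}
\bar\pi\le\epsilon^2J\,(\bar\pi\circ T),\qquad\int\min(\pi,\pi\circ T)\,d\varphi_l\ge c\,\bar\pi .
\end{equation}
Then $R$ is $\epsilon$-light.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\norm{g\one_R}\le\norm{g-P_jg}+\norm{\one_RP_jg}$, and $\norm{\one_RP_jg}^2=\pi((P_jg)^2P_j\one_R)\le\epsilon^2\norm g^2$.

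(b) With $\bar g=P_lg$,
\[
\norm{g\one_R}\le\norm{g-\bar g}+\norm{(\bar g\circ T)\one_R}+\norm{(\bar g-\bar g\circ T)\one_R}.
\]
By the first inequality in \eqref{eq:transport} and a change of variables, the middle term is at most $\epsilon\norm{\bar g}\le\epsilon\norm g$. For the last term put $w=P_lg-P_jg$, so that $\norm w\le\cD(g)$. Since $P_jg$ does not depend on block $j$, we have $\bar g-\bar g\circ T=w-w\circ T$. The second inequality in \eqref{eq:transport} therefore gives
\[
\norm{(\bar g-\bar g\circ T)\one_R}^2\le\frac1c\int(w-w\circ T)^2\min(\pi,\pi\circ T)\,d\varphi\le\frac2c\Big(1+\frac1J\Big)\norm w^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}: sufficiency}
Assume \ref{A} and \ref{B}. By Lemmas~\ref{lem:gap} and~\ref{lem:start} it is enough to prove \eqref{eq:PI}. Each of the first five steps removes a $\frac1{10}$-light set, and the last step treats what remains.

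\emph{Step 1: large precisions.} Given $(\eta,\theta)$, the mean of $\tr\Lambda_k$ is at most $(a_k+n_k/2)\tr(B_k^{-1})$. Given $(\lambda,\theta)$, a weight $\eta_i$ with $i\in\cE$ is stochastically dominated by the fixed law $H_{i,0}$. By Lemma~\ref{lem:light}(a), there is $L\ge1$ such that the complement of
\[
E_1=\{\Lambda_k\preceq LI\text{ for all }k,\ \eta_i\le L\text{ for all }i\in\cE\}
\]
is $\frac1{10}$-light.

\emph{Step 2: small precisions.} Fix $k$ and $s\le D_k$, and let $\sigma=1/(\Lambda_k^{-1})_{ss}$. By the Schur complement formula, $\sigma$ is $(\Lambda_k)_{ss}$ minus a function of the other entries. For $K\ge1$ let $R=E_1\cap\{\sigma\le1/K\}$, and let $T$ add $(K-1)\sigma$ to $(\Lambda_k)_{ss}$. This map multiplies $\sigma$, $\det\Lambda_k$ and Lebesgue measure by $K$, so $J=K$. We apply Lemma~\ref{lem:light}(b) with $j=1$ and $l=3$.

On $R$ we have $\Lambda_k\preceq\Lambda_k\circ T\preceq\Lambda_k+I$. Hence
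\[
\pi_0\circ T\ge K^{a_k-(D_k+1)/2}e^{-\tr B_k}\pi_0,\qquad
\{L(L+1)\}^{-1}I\preceq\Sigma_y\circ T\preceq\Sigma_y .
\]
The lower bound on $\Sigma_y\circ T$ uses $\sum_{i\in\cE}Z_iZ_i^T\succeq I$. It follows that $T$ multiplies the normal density in \eqref{eq:margeta} by at least $\exp\{-L(L+1)|y-X\mu_\beta|^2/2\}$. Therefore
\[
\bar\pi\le CK^{-\{a_k-(D_k-1)/2\}}J\,(\bar\pi\circ T)\quad\text{on }R,
\]
with $C$ independent of $K$. The exponent of $K$ is negative because the prior is proper. Moreover $\pi\circ T\le K^{a_k+n_k/2}\pi$ by \eqref{eq:joint}, so $\min(\pi,\pi\circ T)\ge K^{-a_k-n_k/2}\,\pi\circ T$. Integrating over $\theta$ and using the last display gives the second part of \eqref{eq:transport}.

Thus $R$ is $\epsilon$-light for any given $\epsilon$ once $K$ is large. We remove these finitely many sets. On the rest of $E_1$ we have $\tr(\Lambda_k^{-1})\le D_kK$ for all $k$.

\emph{Step 3: large fixed effects.} Given $(\lambda,\eta)$, the vector $\beta$ has mean $\mu_\beta+\Sigma_\beta X^T\Sigma_y^{-1}(y-X\mu_\beta)$ and covariance matrix at most $\Sigma_\beta$. On $E_1$ we have $\Sigma_y\succeq L^{-2}I$, so $\E(|\beta|^2\mid\lambda,\eta)$ is bounded there. By Lemma~\ref{lem:light}(a), $E_1\cap\{|\beta|>L'\}$ is $\frac1{10}$-light for large $L'$. After increasing $L$, we conclude that the complement of
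\[
E_2=\{L^{-1}I\preceq\Lambda_k\preceq LI\text{ for all }k,\ |\beta|\le L\}
\]
is $\frac3{10}$-light. This set does not depend on $\eta$, and $L^{-1/2}|\xi_i|\le v_i\le L^{1/2}|\xi_i|$ on it.

\emph{Step 4: large effects.} Fix a non-empty set $S$ and put $t=\min_{i\in S}|\xi_i|$. For $M,\Gamma\ge1$ let
\[
R(S,M,\Gamma)=E_2\cap\Big\{\max_{i\in S}|\xi_i|\le Mt,\quad t>\Gamma\max\big(1,\max_{i\notin S}|\xi_i|\big)\Big\}.
\]
We claim that, given $S$, $M$ and $\epsilon$, this set is $\epsilon$-light for all large $\Gamma$.

Let $\Pi_S$ be the orthogonal projection onto $\cN_S$, and let $\xi_S$ be $\xi$ with the effects outside $S$ set to zero. Since $\sum_{i\in S}Z_i\xi_i=y-X\beta-\sum_{i\notin S}Z_i\xi_i$, there is $C_0\ge1$, independent of $M$ and $\Gamma$, such that on $R(S,M,\Gamma)$
\begin{equation}\label{eq:nearnull}
|\xi_S-\Pi_S\xi|\le C\Big|\sum_{i\in S}Z_i\xi_i\Big|\le C_0t/\Gamma .
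\end{equation}
If $\nu(S)=0$, then $\Pi_S=0$ and $|\xi_S|\ge t$, so the set is empty for $\Gamma>C_0$.

Suppose that $\nu(S)>0$, and take $K\ge2LM$ and $\Gamma\ge C_0K$. For fixed $\beta$, the map $u\mapsto\xi$ is an affine bijection onto a translate of $\cN$. Hence
\[
\beta\mapsto\beta,\qquad\xi\mapsto\xi-(1-K^{-1})\Pi_S\xi
\]
defines an affine bijection $T$ of $\theta$ with Jacobian $J=K^{-\nu(S)}$. We apply Lemma~\ref{lem:light}(b) with $j=3$ and $l=2$.

The effects outside $S$ do not change. For $i\in S$, \eqref{eq:nearnull} gives $|\xi_i\circ T|\le Mt/K+C_0t/\Gamma\le2Mt/K$. Put $x=2L^{1/2}Mt/K$, which is at least $1$ because $t>\Gamma\ge K$. Then
\[
v_i\circ T\le x\le\frac{K}{2LM}\,x=L^{-1/2}t\le v_i\qquad(i\in S).
\]
In particular $\pi\circ T\ge\pi$, so the second part of \eqref{eq:transport} holds with $c=1$. By \ref{B}, there is $a>\nu(S)$ such that $F_S(K'x)\le C(K')^{-a}F_S(x)$ for all $K',x\ge1$. By \eqref{eq:margtheta} and monotonicity of the $f_i$,
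\[
\frac{\bar\pi}{J\,(\bar\pi\circ T)}\le K^{\nu(S)}\,\frac{F_S(Kx/(2LM))}{F_S(x)}\le C(2LM)^aK^{\nu(S)-a}.
\]
The right side is at most $\epsilon^2$ for large $K$, which proves the claim.

Now choose $\Gamma_1,\dots,\Gamma_n\ge1$ successively, so that $R(S,\Gamma_1\cdots\Gamma_{s-1},\Gamma_s)$ is $2^{-n}/10$-light for every $S$ of size $s$. These sets cover $E_2\cap\{\max_i|\xi_i|>\Gamma_1\cdots\Gamma_n\}$. To see this, arrange the numbers $\max(1,|\xi_i|)$ as $t_1\ge\dots\ge t_n$ and put $t_{n+1}=1$. There is a first $s$ with $t_s>\Gamma_st_{s+1}$, and for this $s$ we have $t_1\le\Gamma_1\cdots\Gamma_{s-1}t_s$. The indices of the $s$ largest effects then form a suitable $S$.

After increasing $L$ again, the complement of $E_3=E_2\cap\{\max_i|\xi_i|\le L\}$ is $\frac4{10}$-light.

\emph{Step 5: small random effects.} Fix $i\notin\cE$, so that $\xi_i$ is a sub-vector of $u$. For $K\ge1$ let $R=E_3\cap\{|\xi_i|\le K^{-1}L^{-1/2}\}$. Let $T$ multiply $\xi_i$ by $K$ and fix the other coordinates of $\theta$, so that $J=K^{d_i}$. We again use $j=3$ and $l=2$.

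On $R$ we have $v_i\circ T=Kv_i\le1$. By \ref{A}, $f_i(v_i)\le CK^gf_i(Kv_i)$ for some $g<d_i$. The only other effects that change are those in $\cE$. They stay in a bounded set independent of $K$, on which their densities are bounded above and away from zero. Hence $\bar\pi\le CK^{g-d_i}J\,(\bar\pi\circ T)$ on $R$, with $C$ independent of $K$. Also, since $\kappa_{i'}(\eta,t)$ decreases in $t$,
\[
\int\min(\pi,\pi\circ T)\,d\varphi_2\ge\bar\pi\prod_{i'=1}^n\frac{f_{i'}(\max\{v_{i'},v_{i'}\circ T\})}{f_{i'}(v_{i'})}\ge cK^{-g}\bar\pi .
\]
So $R$ is $\epsilon$-light for any given $\epsilon$ once $K$ is large.

Increasing $L$ a last time, we find that the complement of $E_4=\{\lambda\in Q_1,\ \theta\in Q_3\}$ is $\frac12$-light, where
\[
Q_1=\{L^{-1}I\preceq\Lambda_k\preceq LI\text{ for all }k\},\qquad
Q_3=\Big\{|\beta|\le L,\ \max_i|\xi_i|\le L,\ \min_{i\notin\cE}|\xi_i|\ge L^{-1}\Big\}
\]
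are compact sets of positive Lebesgue measure.

\emph{Step 6: the remaining set.} Choose a compact set $Q_2\subset(0,\infty)^n$ with $\varphi_2(Q_2)>0$. Let $\omega$ be the normalized restriction of $\varphi$ to $Q_1\times Q_2\times Q_3$, and put $a=\omega(g)$. The density \eqref{eq:joint} is bounded below on this set, so $\omega\le C\pi$. Since $\omega$ is a product measure and $P_jg$ does not depend on block $j$, the Efron--Stein inequality \citep{ES1981} gives
\[
\int(g-a)^2\,d\omega\le\sum_{j=1}^3\int(g-P_jg)^2\,d\omega\le C\,\cD(g)^2 .
\]
The density \eqref{eq:margtheta} is bounded above on $Q_1\times Q_3$, and $P_2g$ depends only on $(\lambda,\theta)$. Therefore
\[
\norm{(g-a)\one_{E_4}}\le\norm{g-P_2g}+C\norm{P_2g-a}_{L^2(\omega)}\le C\,\cD(g).
\]
Applying the lightness of the complement of $E_4$ to $g-a$ now yields $\norm{g-a}\le\frac12\norm{g-a}+C\cD(g)$. As $\norm{g-\pi(g)}\le\norm{g-a}$, this proves \eqref{eq:PI}. \qed

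\subsection{A conductance bound and an integral bound}
The chain is not reversible, and for such chains geometric ergodicity need not give an $L^2$ spectral gap \citep{KM2012}. We derive the conductance bound that we need directly from a drift function, much as Poincar\'e inequalities are derived from Lyapunov functions in \citet{BBCG2008}.

\begin{lemma}\label{lem:conductance}
Suppose that $\norm{P^m(\sx,\cdot)-\pi}_{\mathrm{TV}}$ decays geometrically for all $\sx$ in a set of positive $\pi$-measure. Then there is $C<\infty$ such that $\pi(A')\le C\pi(A\triangle A')$ whenever $A$ depends only on $\eta$, $\pi(A)\le\frac14$, and $A'$ depends only on $(\lambda,\theta)$.
\end{lemma}

\begin{proof}
The rate and the constant can be taken uniform on a subset of positive measure, and this subset contains a small set of positive measure \citep[Theorem~5.2.2]{MT1993}. Theorems~15.0.1 and~14.3.7 of \citet{MT1993} then provide $V\ge1$ with $\pi(V)<\infty$, and constants $\rho<1$ and $b<\infty$, such that almost everywhere
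\[
PV\le\rho V+b,\qquad\norm{P^m(\sx,\cdot)-\pi}_{\mathrm{TV}}\le b\rho^mV(\sx).
\]
Let $U_3=P_3V$, $U_2=P_2U_3$ and $U_1=P_1U_2=PV$. Each $U_j$ is at least $1$ and does not depend on block $j$. Put
\[
R_1=\min(U_2/U_1,3),\qquad R_2=\min(U_3/U_2,3),\qquad R_3=\min(U_1/U_3,3).
\]
The three ratios have product one, so $R_1+R_2+R_3\ge3$. Moreover $P_1R_1\le1$, $P_2R_2\le1$ and $P_3R_3\le\rho+b/U_3$.

Let $\ell=\pi(\one_A(1-P_2\one_A))$. Since $P_2$ is an orthogonal projection whose range contains $\one_{A'}$,
\[
\ell=\norm{\one_A-P_2\one_A}^2\le\pi(A\triangle A').
\]
For $j=1,3$ we have $P_j\one_A=\one_A$, so $\pi(\one_AR_j)=\pi(\one_AP_jR_j)$. For $j=2$ the difference between these two quantities is $\pi(R_2(\one_A-P_2\one_A))\le3\ell$. Summing over $j$,
\[
3\pi(A)\le(2+\rho)\pi(A)+b\,\pi(\one_A/U_3)+3\ell .
\]
With $M=2b/(1-\rho)$, it follows that
\[
\tfrac12(1-\rho)\pi(A)\le b\,\pi(A\cap\{U_3\le M\})+3\ell .
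\]
Choose $m$ with $bM\rho^m\le\frac14$. On $\{U_3\le M\}$ we have $P_3P^m\one_A\le\pi(A)+\frac14\le\frac12$. Hence
\[
\pi(A\cap\{U_3\le M\})\le2\pi\big(\one_A(1-P_3P^m\one_A)\big)\le2m\ell .
\]
The last inequality holds because a stationary sequence of updates can leave $A$ only at one of its $m$ updates of $\eta$, and does so at each with probability $\ell$. Thus $\pi(A)\le C\pi(A\triangle A')$. Finally, $\pi(A')\le\pi(A)+\pi(A\triangle A')$.
\end{proof}

For a non-increasing function $g\ge0$ on $[0,\infty)$, put $I_m(g)=\int_{\R^m}g(|w|)\,dw$ for $m\ge1$, and $I_0(g)=g(0)$.

\begin{lemma}\label{lem:integral}
Let $i_1,\dots,i_n$ be an ordering of the effects, $S_l=\{i_1,\dots,i_l\}$ and $\nu_l=\nu(S_l)-\nu(S_{l-1})$. There is $C<\infty$ such that, for all non-increasing $g_1,\dots,g_n\ge0$,
\[
\int\pi_0(\lambda)\pi_0(\beta)\prod_i(\det\Omega_i)^{1/2}g_i(v_i)\,d\lambda\,d\theta\le C\prod_{l=1}^nI_{\nu_l}(g_{i_l}).
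\]
\end{lemma}

\begin{proof}
Fix $\lambda$ and $\beta$. Up to a constant factor, the integral over $u$ is an integral over a translate $\xi^0+\cN$. Choose subspaces $\mathcal M_l$ with $\cN_{S_l}=\cN_{S_{l-1}}\oplus\mathcal M_l$, and write $\xi=\xi^0+z^1+\dots+z^n$ with $z^l\in\mathcal M_l$. The space $\mathcal M_l$ has dimension $\nu_l$. Its elements vanish outside $S_l$, and the map $z\mapsto z_{i_l}$ is injective on it.

We integrate over $z^1,z^2,\dots$ in turn, bounding each integral by a constant before passing to the next. At stage $l$, the only remaining factor that depends on $z^l$ is the one with index $i=i_l$. Its integral is a constant multiple of an integral over an affine subspace $U\subseteq\R^{d_i}$ of dimension $\nu_l$, and
\[
\int_U(\det\Omega_i)^{1/2}g_i(|\Omega_i^{1/2}z|)\,dz\le\norm{\Omega_i}_2^{(d_i-\nu_l)/2}I_{\nu_l}(g_i).
\]
Indeed, the Jacobian of $\Omega_i^{1/2}$ on $U$ is at least the product of its $\nu_l$ smallest eigenvalues. Also, as $g_i$ is non-increasing, translating an affine subspace to the origin can only increase the integral of $g_i(|w|)$. The resulting powers of $\norm{\Omega_i}_2$ are integrable under the prior.
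\end{proof}

We shall use orderings in which the factors with $g_{i_l}=f_{i_l}$ are finite, for one of two reasons. If $i\in\cE$, then $f_i$ is bounded and $I_{d_i}(f_i)=1$, so $I_m(f_i)<\infty$ for all $m\le d_i$. If $i_l$ comes after all of $\cE$, the preceding columns span $\R^N$, so $\nu_l=d_{i_l}$ and $I_{\nu_l}(f_{i_l})=1$. In particular, placing $\cE$ first shows that the posterior is proper.

\subsection{Proof of Theorem~\ref{thm:general}: necessity}
We show that the hypothesis of Lemma~\ref{lem:conductance} implies \ref{A} and \ref{B}. This also proves the last assertion of the theorem. Constants below do not depend on $x$.

For $x>0$ let $A_i=\{\eta_i<x^{-2}\}$ and $A_i'=\{v_i>x\}$. We have $\kappa_i(\eta,t)=\kappa_i(\eta,x)e^{\eta(x^2-t^2)/2}$. The inequality $\eta(x^2-t^2)\le1-t^2/x^2$ holds when $\eta<x^{-2}$ and $t\le x$, and also when $\eta\ge x^{-2}$ and $t>x$. Hence, for fixed $(\lambda,\theta)$,
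\begin{align}
\int\one_{A_i\triangle A_i'}\,\kappa_i(\eta_i,v_i)\,H_i(d\eta_i)&\le2f_i(x)\,e^{-v_i^2/(2x^2)},\label{eq:sym}\\
\int\one_{A_i\cup A_i'}\,\kappa_i(\eta_i,v_i)\,H_i(d\eta_i)&\le2f_i(\max\{v_i,x\}).\label{eq:union}
\end{align}

\emph{Condition \ref{A}.} If $i\in\cE$, then $f_i$ is bounded and $\gamma(f_i)=0$. Let $i\notin\cE$ and $d=d_i$, and take for $A$ and $A'$ the complements of $A_i$ and $A_i'$. Then $\pi(A)\le\frac14$ for small $x$. By \eqref{eq:sym} and Lemma~\ref{lem:integral} with $\cE$ placed first,
\[
\pi(A\triangle A')\le Cx^df_i(x).
\]

To bound $\pi(A')$ from below for $x\le1$, restrict \eqref{eq:margtheta} to $I\preceq\Lambda_k\preceq4I$ and to values in the unit ball of the coordinates of $\theta$ outside $\xi_i$. On $A'$ all the effects are then bounded, so the factors $f_j(v_j)$ with $j\ne i$ are bounded below. This gives
\[
\pi(A')\ge c\,\Psi(x),\qquad\Psi(x)=\int_0^xt^{d-1}f_i(t)\,dt .
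\]
By Lemma~\ref{lem:conductance}, $\Psi(x)\le C_1x^df_i(x)=C_1x\Psi'(x)$ for small $x$. After enlarging $C_1$, this holds for all $x\le1$. Integrating the differential inequality gives $\Psi(x/K)\le K^{-1/C_1}\Psi(x)$ for $K\ge1$. Since $f_i$ is non-increasing,
\[
d^{-1}(x/K)^df_i(x/K)\le\Psi(x/K)\le C_1K^{-1/C_1}x^df_i(x).
\]
Therefore $\gamma(f_i)<d$.

\emph{Condition \ref{B}: reduction.} We use induction on $s=|S|$. Let $\nu=\nu(S)>0$, and assume that the inequality in \ref{B} holds for all proper subsets of $S$ with positive nullity. If some $i\in S$ has $z_i=0$ for all $z\in\cN_S$, then $\nu(S\setminus\{i\})=\nu$ and $\alpha(F_S)\ge\alpha(F_{S\setminus\{i\}})>\nu$. So we may assume that there is no such $i$. A vector space is not a finite union of proper subspaces, so some $z\in\cN_S$ has $z_i\neq0$ for all $i\in S$. Hence there is a non-empty open cone $\mathcal C\subseteq\cN_S$ on which $|z_i|\ge c|z|$ for all $i\in S$.

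For $x\ge1$ put $A=\bigcap_{i\in S}A_i$ and $A'=\bigcap_{i\in S}A_i'$. Then $\pi(A)\le\frac14$ for large $x$.

\emph{Upper bound.} We show that
\begin{equation}\label{eq:upper}
\pi(A\triangle A')\le Cx^\nu F_S(x).
\end{equation}
The set $A\triangle A'$ is contained in the union over $i\in S$ of the sets
\[
(A_i\triangle A_i')\cap\bigcap_{j\in S\setminus\{i\}}(A_j\cup A_j').
\]
Fix $i$, and put
\[
g_i(t)=f_i(x)e^{-t^2/(2x^2)},\qquad g_j(t)=f_j(\max\{t,x\})\quad(j\in S\setminus\{i\}).
\]
By \eqref{eq:sym} and \eqref{eq:union}, the probability of the $i$th set is at most a constant times the integral of \eqref{eq:margtheta} with $f_j$ replaced by $g_j$ for $j\in S$.

Write $g_{S'}=\prod_{j\in S'}g_j$. There are $\epsilon>0$ and $C$ such that
\begin{equation}\label{eq:subsets}
g_{S'}(t)\le C\,(t/t')^{-(1+\epsilon)\nu(S')}g_{S'}(t')\qquad(S'\subseteq S,\ t\ge t'\ge x).
\end{equation}
If $\nu(S')=0$, this follows from monotonicity. If $i\in S'$, it follows from $g_i(t)/g_i(t')\le\exp[-\{(t/t')^2-1\}/2]$. In the remaining case $S'$ is a proper subset of $S$ and $g_{S'}=F_{S'}$ on $[x,\infty)$, so the induction hypothesis applies.

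Given $(v_j)_{j\in S}$, order $S$ as $i_1,\dots,i_s$ so that $t_l=\max\{v_{i_l},x\}$ is non-increasing in $l$. Put $t_{s+1}=x$, and define $S_l$ and $\nu_l$ as in Lemma~\ref{lem:integral}. We have $g_i(v_i)\le2g_i(\max\{v_i,x\})$ and $g_S(x)\le F_S(x)$. Telescoping and \eqref{eq:subsets} give
\[
\prod_{j\in S}g_j(v_j)\le2\prod_{l=1}^sg_{i_l}(t_l)=2g_S(x)\prod_{l=1}^s\frac{g_{S_l}(t_l)}{g_{S_l}(t_{l+1})}
\le CF_S(x)\prod_{l=1}^s\max\{1,v_{i_l}/x\}^{-(1+\epsilon)\nu_l}.
\]
Thus the left side is bounded everywhere by the sum of the right side over all orderings of $S$. We integrate each term by Lemma~\ref{lem:integral}, continuing its ordering first with $\cE\setminus S$ and then with the remaining effects. The $l$th effect of $S$ contributes $Cx^{\nu_l}$, and the effects outside $S$ contribute constants. Since $\nu_1+\dots+\nu_s=\nu$, this proves \eqref{eq:upper}.

\emph{Lower bound.} Write $\cN=\cN_S\oplus\mathcal M$ and $\xi=\xi^0+w+z$. Here $\xi^0$ is the value of $\xi$ at $(\beta,0)$, $w\in\mathcal M$ and $z\in\cN_S$. Restrict \eqref{eq:margtheta} to
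\[
I\preceq\Lambda_k\preceq4I,\qquad|\beta|\le1,\qquad|w|\le1,\qquad z\in\mathcal C,\quad|z|\ge C_2x .
\]
If $C_2\ge1$ is large enough, then $x<v_i\le4|z|$ for all $i\in S$, while the $v_j$ with $j\notin S$ are bounded. Polar coordinates on $\cN_S$ give
\[
\pi(A')\ge c\int_{C_2x}^\infty t^{\nu-1}F_S(4t)\,dt=c'\,\Theta(4C_2x),\qquad\Theta(x)=\int_x^\infty t^{\nu-1}F_S(t)\,dt .
\]
In particular, $\Theta$ is finite.

\emph{Conclusion.} By monotonicity, $\Theta(x)-\Theta(4C_2x)\le Cx^\nu F_S(x)$. Together with Lemma~\ref{lem:conductance}, \eqref{eq:upper} and the lower bound, this gives
\[
\Theta(x)\le C_3x^\nu F_S(x)=-C_3x\Theta'(x)
\]
for large $x$, and so for all $x\ge1$ after enlarging $C_3$. Hence $\Theta(Kx)\le K^{-1/C_3}\Theta(x)$ for $K\ge1$. For $K\ge2$, monotonicity of $F_S$ then yields
\[
(2\nu)^{-1}(Kx)^\nu F_S(Kx)\le\Theta(Kx/2)\le C_3(K/2)^{-1/C_3}x^\nu F_S(x).
\]
For $K\le2$ we use $F_S(Kx)\le F_S(x)$. It follows that $\alpha(F_S)\ge\nu+1/C_3$, which completes the induction. \qed

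\subsection{Proofs of Theorem~\ref{thm:basic} and Proposition~\ref{prop:grid}}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
In model \eqref{eq:basic} each error has the standard normal density, whose pole order is zero and whose tail order is infinite. So \ref{A} reduces to (a), and the inequality in \ref{B} holds for every $S$ that contains an error. For $S\subseteq\{1,\dots,q\}$ we have $\alpha(F_S)=|S|\alpha(f)$ and $\nu(S)=|S|-\rank(Z_S)$. Hence \ref{B} is equivalent to (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
The second block is now $(\tau,\eta)$. Let $\pi_\tau$ be the posterior given $\tau$, and let $\cD_\tau$ be the analogue of $\cD$ for $\pi_\tau$. Each value of $\tau$ has positive posterior probability. The projections $P_1$ and $P_3$ act separately for each $\tau$, and $P_2g$ does not depend on $\eta$. It follows that $\cD_\tau(g)\le C\cD(g)$.

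Inequality \eqref{eq:PI} for $\pi_\tau$ now shows that $g-\pi_\tau(g)$ has $L^2(\pi_\tau)$ norm at most $C\cD(g)$. The same is then true of $P_2g-\pi_\tau(g)$, which depends only on $(\lambda,\theta)$. Therefore, for any two values $\tau$ and $\tau'$,
\[
|\pi_\tau(g)-\pi_{\tau'}(g)|^2\int\min\{\pi_\tau(\lambda,\theta),\pi_{\tau'}(\lambda,\theta)\}\,d\lambda\,d\theta\le C\,\cD(g)^2 .
\]
The integral is positive, so \eqref{eq:PI} holds for $\pi$.

Lemma~\ref{lem:gap} applies unchanged. In the proof of Lemma~\ref{lem:start}, we bound $\pi(\lambda,\theta')$ below by the term that corresponds to the current value of $\tau$, which gives \eqref{eq:hbound}. The conditional moment bounds for $\eta_i$ hold for each of the finitely many new values of $\tau$. The rest of that proof is the same.
\end{proof}

\subsection{Proofs of the results on specific mixing distributions}

\begin{proof}[Proof of Proposition~\ref{prop:indices}]
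(a) The function $f$ is bounded.

(b) and (c) Let $U(s)=\int_{(0,s]}\eta^{d/2}H(d\eta)$. By Karamata's integration theorems \citep[Section~1.5.6]{BGT1987}, $U$ is regularly varying at infinity with index $\max(d/2-b,0)$ in case (b), and at zero with index $d/2+a$ in case (c). The function $f(t)$ is a multiple of the Laplace--Stieltjes transform of $U$ at $t^2/2$. By the Abelian theorem for such transforms \citep[Section~XIII.5]{Feller1971}, $f(t)\sim cU(2/t^2)$, as $t\downarrow0$ in case (b) and as $t\to\infty$ in case (c). So $f$ is regularly varying at these endpoints, with indices $-\max(d-2b,0)$ and $-(d+2a)$. Potter's bounds \citep[Theorem~1.5.6]{BGT1987} show that the pole and tail orders are the absolute values of these indices.

(d) If $H$ is concentrated on $[\eta_0,\infty)$, then $f(Kx)\le\exp\{-\eta_0(K^2-1)/2\}f(x)$ for $K,x\ge1$. In the GIG case put $\varrho'=\varrho+d/2$. Then $f(t)$ is proportional to $(\psi+t^2)^{-\varrho'/2}\mathrm K_{\varrho'}(\{\chi(\psi+t^2)\}^{1/2})$, where $\mathrm K$ is the modified Bessel function of the second kind. Hence $f(t)\sim ct^{-\varrho'-1/2}\exp(-\chi^{1/2}t)$ as $t\to\infty$. In both cases $f(Kx)/f(x)$ decays faster than every power of $K$, uniformly in $x\ge1$.
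\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
(i) The effects made up of errors alone have bounded densities, so \ref{A} holds. Let $\nu(S)>0$, and let $S_u$ be the set of $i\in S$ for which $\xi_i$ contains a coordinate of $u$. The columns of $I_N$ are linearly independent, so $S_u$ is non-empty and
\[
\nu(S)\le\sum_{i\in S_u}d_i<\sum_{i\in S_u}\alpha(f_i)\le\alpha(F_S).
\]

(ii) The first five families have mixing distributions with all positive moments. The Student-$t$ and slash laws fall under Proposition~\ref{prop:indices}(c) with $a>0$, and the other three under (d). The variance-gamma law with shape $b>0$ has an inverse gamma mixing distribution, so (b) and (d) apply. The last family falls under (b) and (c).

(iii) Here $\gamma(f)=\max(1-2b,0)$ and $\alpha(f)=1+2a$. Now apply Theorem~\ref{thm:basic}, recalling that $\delta(Z)\le1$ with equality exactly when $Z$ has a zero column.
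\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In both parts $H$ has bounded support, so $f$ is bounded and $\gamma(f)=0$. By Theorem~\ref{thm:basic} it remains to find $\alpha(f)$.

(a) All negative moments of $H$ are finite, so $f$ has all moments. Up to a constant factor,
\[
f(t)=\sum_{j\ge1}c_j\exp(-4^{-j^2}t^2/2),\qquad c_j=2^{-j^3-j^2}.
\]
Take $x=2^{k^2-k}$ and $K=2^k$. Then $f(Kx)\ge e^{-1/2}c_k$. Splitting the sum at $j=k$ gives $f(x)\le\exp(-4^{k-1}/2)+2c_k\le3c_k$ for large $k$. So $f(Kx)/f(x)$ stays bounded away from zero while $K\to\infty$, and $\alpha(f)=0$.

(b) Let $w(s)=\alpha_0$ on $\bigcup_{k\ge1}[k^3,k^3+k]$ and $w(s)=2$ elsewhere. Put
\[
\phi(t)=\exp\Big(-\int_0^{\log t}w(s)\,ds\Big),\qquad t\ge1 .
\]
The intervals have asymptotic density zero, so $\phi(t)=t^{-2+o(1)}$ is integrable. Let $H$ be the law of $\eta$ when $\eta^{-1/2}$ has density proportional to $\phi$ on $(1,\infty)$. Then
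\[
f(x)=c\int_1^\infty\phi(t)\,e^{-x^2/(2t^2)}\,\frac{dt}t .
\]
For $x,K\ge1$ we have $K^{-2}\le\phi(Kx)/\phi(x)\le K^{-\alpha_0}$. Hence $\phi(t)\le(x/t)^2\phi(x)$ for $t\le x$, $\phi(t)\le(x/t)^{\alpha_0}\phi(x)$ for $t\ge x$, and $\phi(t)\ge\phi(x)/4$ for $x\le t\le2x$. Inserting these bounds in the integral shows that $f/\phi$ is bounded above and away from zero on $[1,\infty)$. The bound $\phi(Kx)\le K^{-\alpha_0}\phi(x)$ is an equality at $x=e^{k^3}$ and $K=e^k$. Therefore $\alpha(f)=\alpha_0$.
\end{proof}

\section{Practical implications}\label{sec:practice}

For the families of Corollary~\ref{cor:families}, geometric ergodicity can be taken for granted without examining the design or adjusting the prior. This includes small gamma shapes in models with as many random effects as observations. In model \eqref{eq:basic}, the variables $\beta$, $\log\lambda_e$ and $\log\lambda_u$ have posterior moments of all orders for every $H$ \citep[Proposition~3]{DH2026a}. The batch-means standard errors and stopping rules described in Section~5 of that paper are therefore justified for these variables whenever (a) and (b) of Theorem~\ref{thm:basic} hold.

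The $L^2$ contraction in Theorem~\ref{thm:general} also weakens the moment condition in the central limit theorem, from an order larger than two to order two. For $g\in L^2(\pi)$, the series $\sum_{m\ge0}P^m(g-\pi(g))$ converges in $L^2(\pi)$ and solves the Poisson equation. The central limit theorem for the stationary chain follows from \citet{GL1978}. By Harris recurrence it holds for every initial distribution \citep[Proposition~17.1.6]{MT1993}.

\section{Discussion}\label{sec:disc}

In model \eqref{eq:basic}, geometric ergodicity of the block Gibbs sampler is decided by three numbers: the pole order and the tail order of the random-effects density, and $\delta(Z)$. The last of these is unchanged when the columns of $Z$ are rescaled. This is consistent with the rescaling argument by which \citet{DH2026a} eliminated the design from their sufficient condition.

The results are qualitative. The constants produced by the proof are very large, and they say nothing useful about how the mixing time grows with $N$ and $q$. We have not determined the subgeometric rate when \ref{A} or \ref{B} fails, and Proposition~\ref{prop:grid} gives only a sufficient condition. Improper priors, continuous priors on tail parameters, and error laws that violate \eqref{eq:standing} are also left open.

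\begin{thebibliography}{99}

\bibitem[Abrahamsen and Hobert(2017)]{AH2017}
Abrahamsen, T. and Hobert, J.~P. (2017). Convergence analysis of block Gibbs samplers for Bayesian linear mixed models with $p>N$. \emph{Bernoulli} 23, 459--478.

\bibitem[Awadelkarim et~al.(2026)]{Awad2026}
Awadelkarim, E., Bolin, D., Jin, X., Simas, A.~B. and Wallin, J. (2026). Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.

\bibitem[Bakry et~al.(2008)]{BBCG2008}
Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case. \emph{Electron. Commun. Probab.} 13, 60--66.

\bibitem[Bhattacharya et~al.(2022)]{BKP2022}
Bhattacharya, S.~K., Khare, K. and Pal, S. (2022). Geometric ergodicity of Gibbs samplers for the horseshoe and its regularized variants. \emph{Electron. J. Stat.} 16, 1--57.

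\bibitem[Bingham et~al.(1987)]{BGT1987}
Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Chlebicka et~al.(2025)]{CLM2025}
Chlebicka, I., {\L}atuszy\'nski, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. \emph{Ann. Appl. Probab.} 35. arXiv:2304.02109.

\bibitem[de~la Cruz and Humeniy(2026a)]{DH2026a}
de~la Cruz, R. and Humeniy, N. (2026a). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

\bibitem[de~la Cruz and Humeniy(2026b)]{DH2026b}
de~la Cruz, R. and Humeniy, N. (2026b). Geometric ergodicity of Gibbs samplers for linear mixed models with several heavy-tailed random-effect components and unknown tail parameters. arXiv:2611.28413.

\bibitem[de~la Cruz and Humeniy(2026c)]{DH2026c}
de~la Cruz, R. and Humeniy, N. (2026c). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

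\bibitem[Diaconis and Stroock(1991)]{DS1991}
Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1, 36--61.

\bibitem[Efron and Stein(1981)]{ES1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

\bibitem[Feller(1971)]{Feller1971}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Gordin and Lif\v{s}ic(1978)]{GL1978}
Gordin, M.~I. and Lif\v{s}ic, B.~A. (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.} 19, 392--394.

\bibitem[Hamura(2025)]{Hamura2025}
Hamura, Y. (2025). Geometric ergodicity of Gibbs algorithms for a normal model with a global-local shrinkage prior. arXiv:2503.00538.

\bibitem[Jones(2004)]{Jones2004}
Jones, G.~L. (2004). On the Markov chain central limit theorem. \emph{Probab. Surv.} 1, 299--320.

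\bibitem[Kontoyiannis and Meyn(2012)]{KM2012}
Kontoyiannis, I. and Meyn, S.~P. (2012). Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probab. Theory Related Fields} 154, 327--339.

\bibitem[Lawler and Sokal(1988)]{LS1988}
Lawler, G.~F. and Sokal, A.~D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309, 557--580.

\bibitem[Meyn and Tweedie(1993)]{MT1993}
Meyn, S.~P. and Tweedie, R.~L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.

\bibitem[Muckenhoupt(1972)]{Muck1972}
Muckenhoupt, B. (1972). Hardy's inequality with weights. \emph{Studia Math.} 44, 31--38.

\bibitem[Pal and Khare(2014)]{PalKhare2014}
Pal, S. and Khare, K. (2014). Geometric ergodicity for Bayesian shrinkage models. \emph{Electron. J. Stat.} 8, 604--645.

\bibitem[Papaspiliopoulos and Roberts(2008)]{PR2008}
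Papaspiliopoulos, O. and Roberts, G.~O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Ann. Statist.} 36, 95--117.

\bibitem[Pinheiro et~al.(2001)]{Pinheiro2001}
Pinheiro, J.~C., Liu, C. and Wu, Y.~N. (2001). Efficient algorithms for robust estimation in linear mixed-effects models using the multivariate $t$ distribution. \emph{J. Comput. Graph. Statist.} 10, 249--276.

\bibitem[Qin(2026)]{Qin2026}
Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.

\bibitem[Rom\'an and Hobert(2012)]{RH2012}
Rom\'an, J.~C. and Hobert, J.~P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. \emph{Ann. Statist.} 40, 2823--2849.

\bibitem[Rom\'an and Hobert(2015)]{RH2015}
Rom\'an, J.~C. and Hobert, J.~P. (2015). Geometric ergodicity of Gibbs samplers for Bayesian general linear mixed models with proper priors. \emph{Linear Algebra Appl.} 473, 54--77.

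\bibitem[Rosa et~al.(2003)]{Rosa2003}
Rosa, G.~J.~M., Padovani, C.~R. and Gianola, D. (2003). Robust linear mixed models with normal/independent distributions and Bayesian MCMC implementation. \emph{Biom. J.} 45, 573--590.

\bibitem[Tierney(1994)]{Tierney1994}
Tierney, L. (1994). Markov chains for exploring posterior distributions. \emph{Ann. Statist.} 22, 1701--1762.

\bibitem[Vats et~al.(2019)]{Vats2019}
Vats, D., Flegal, J.~M. and Jones, G.~L. (2019). Multivariate output analysis for Markov chain Monte Carlo. \emph{Biometrika} 106, 321--337.

\bibitem[Weinberg(1960)]{Weinberg1960}
Weinberg, S. (1960). High-energy behavior in quantum field theory. \emph{Phys. Rev.} 118, 838--849.

\end{thebibliography}
\end{document}
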